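\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp conditions for the asymptotic regularity of the alternating Halpern-Mann iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Leu\c{s}tean and Pinto computed uniform rates of $T$- and $U$-asymptotic regularity for the alternating Halpern-Mann iteration in $UCW$-hyperbolic spaces, assuming that the Mann coefficients $(\beta_n)$ have bounded variation. We compute such rates under a weaker hypothesis, expressed through the Young conjugate of the modulus of uniform convexity. In CAT(0) spaces, for instance, $\sum|\beta_{n+1}-\beta_n|^2<\infty$ is enough. We also determine the exact threshold. For the Halpern coefficients $2/(n+2)$ and a nonincreasing sequence $(b_n)$, the bound $|\beta_{n+1}-\beta_n|\le b_n$ guarantees $T$- and $U$-asymptotic regularity in all spaces with a modulus of type $G$ if and only if $nb_nG^{-1}(1/n)\to0$. It does so in all $UCW$-hyperbolic spaces if and only if $b_n=O(1/n)$.
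\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a $W$-hyperbolic space and let $T,U:C\to C$ be nonexpansive mappings with a common fixed point. Given $x_0,u\in C$ and sequences $(\alpha_n)$, $(\beta_n)$ in $[0,1]$, the alternating Halpern-Mann iteration of Dinis and Pinto \cite{DP} is
\begin{equation}\label{HM}
y_n=(1-\alpha_n)Tx_n+\alpha_nu,\qquad x_{n+1}=(1-\beta_n)Uy_n+\beta_ny_n.
\end{equation}
It contains the Halpern iteration ($U=Id$) and the Tikhonov-Mann and modified Halpern iterations ($T=Id$, see \cite{CKL}).

Dinis and Pinto proved its strong convergence in complete CAT(0) spaces and computed rates of ($T$- and $U$-)asymptotic regularity. Leu\c{s}tean and Pinto \cite{LP} extended the rates to $UCW$-hyperbolic spaces, and Pischke and Powell \cite{PP} treated a stochastic version in normed spaces. The general theorems of these three papers assume that
\begin{equation}\label{BV}
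\sum_{n=0}^\infty|\beta_{n+1}-\beta_n|<\infty.
\end{equation}
Xu's lemma \cite{Xu} gives $|\beta_{n+1}-\beta_n|=o(\alpha_n)$ as a routine alternative. In suitably smooth Banach spaces, variation conditions can be dropped for Halpern iterations of averaged mappings \cite{Suz} and of strongly nonexpansive sequences \cite{AT}. Those results do not cover \eqref{HM}, where $T$ is an arbitrary nonexpansive mapping. This leads to the problem
\begin{center}
\textit{to determine how fast $(\beta_n)$ may vary if the quantitative asymptotic regularity results of \cite{LP} are to remain true.}
\end{center}

We show that the answer is governed by the modulus of uniform convexity. Theorem~\ref{main} gives explicit uniform rates under the hypotheses of \cite[Corollary~3.6]{LP}, with \eqref{BV} replaced by a weaker condition $(Q4^*)$. In every $UCW$-hyperbolic space, this condition allows $|\beta_{n+1}-\beta_n|=O(\alpha_n)$. For a modulus of power type $q$, it allows $\sum|\beta_{n+1}-\beta_n|^{q/(q-1)}<\infty$. In \cite{DP,LP}, uniform convexity is used only after $d(x_n,x_{n+1})\to0$ has been established. We use it beforehand, to show that $d(y_n,Uy_n)$ is small on average. This is useful because the increments of $(\beta_n)$ enter the estimates multiplied by that distance.

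For $\alpha_n=2/(n+2)$ and monotone bounds on the increments of $(\beta_n)$, we prove that the result is best possible for each type of modulus (Theorem~\ref{sharp}). When the bound does not meet our condition, asymptotic regularity itself fails for a fixed pair $T,U$ on a renorming of Hilbert space with a modulus of that type. For uniform rates in CAT(0) spaces, the threshold is already attained in the Euclidean plane. We also save a factor in the general rate of \cite{LP}, and we obtain polynomial rates that allow $\beta_n$ to approach $0$ or $1$.

Our terminology is that of \cite{LP}. We write $\N=\{0,1,\dots\}$ and $\N^*=\N\setminus\{0\}$. Let $(a_n)$ be a sequence of nonnegative reals. A function $\varphi:\N\to\N$ is
\begin{enumerate}
\item a rate of convergence for $a_n\to0$ if $a_n\le\frac1{k+1}$ whenever $n\ge\varphi(k)$;
\item a Cauchy modulus for $\sum a_n$ if $\sum_{i>\varphi(k)}a_i\le\frac1{k+1}$ for all $k$;
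\item a rate of divergence for $\sum a_n$ if $\sum_{i=0}^{\varphi(k)}a_i\ge k$ for all $k$.
\end{enumerate}
A sequence $(z_n)$ is called asymptotically regular if $d(z_n,z_{n+1})\to0$, and $S$-asymptotically regular if $d(z_n,Sz_n)\to0$. Rates of ($S$-)asymptotic regularity are rates of convergence for these limits.

\section{Preliminaries}

\subsection{$UCW$-hyperbolic spaces}

A $W$-hyperbolic space \cite{Koh} is a metric space $(X,d)$ with a mapping $W:X^2\times[0,1]\to X$ such that
\[
\begin{array}{ll}
\text{(W1)}& d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)}& d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|\,d(x,y),\\[1mm]
\text{(W3)}& W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)}& d(W(x,z,\lambda),W(y,w,\lambda))\le(1-\lambda)d(x,y)+\lambda d(z,w).
\end{array}
\]
The point $W(x,y,\lambda)$ is written $(1-\lambda)x+\lambda y$. By (W1), its distances to $x$ and $y$ are $\lambda d(x,y)$ and $(1-\lambda)d(x,y)$. A subset is convex if it is closed under $W$.

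A $UCW$-hyperbolic space $(X,\eta)$ \cite{Leu07,Leu10} has in addition a modulus $\eta:(0,\infty)\times(0,2]\to(0,1]$, nonincreasing in its first argument, such that
\[
d(x,a),\,d(y,a)\le r,\quad d(x,y)\ge\eps r\quad\Longrightarrow\quad d\left(\tfrac12x+\tfrac12y,a\right)\le(1-\eta(r,\eps))r.
\]
Uniformly convex normed spaces are examples. So are CAT(0) spaces, with $\eta(r,\eps)=\eps^2/8$ \cite{Leu07}.

Fix such a space and $K\in\N^*$. For $\eps\in(0,2]$ and $t\ge0$, put
\[
g(0)=0,\qquad g(\eps)=\sup_{0<\eps'\le\eps}\eta(K,\eps'),\qquad g^*(t)=\sup_{0\le\eps\le2}\,(t\eps-g(\eps)).
\]
Both functions are nondecreasing, and
\begin{equation}\label{young}
0\le g^*(t)\le2t,\qquad t\eps\le g(\eps)+g^*(t).
\end{equation}

The next lemma is a geodesic counterpart of the classical fact that $\delta_X(\eps)/\eps$ is nondecreasing, where $\delta_X$ is the modulus of convexity of a normed space (see \cite{Fig}). The point is that the gain is proportional to $K$, however small $r$ is.

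\begin{lemma}\label{drop}
If $d(x,a),d(y,a)\le r\le K$ and $\lambda\in[0,1]$, then
\[
d((1-\lambda)x+\lambda y,a)\le r-\min\{\lambda,1-\lambda\}\,K\,g\left(\frac{d(x,y)}K\right).
\]
\end{lemma}
\begin{proof}
We may assume that $\ell=d(x,y)>0$. Metric midpoints in $X$ are unique: if $z,z'$ had two distinct ones, their $W$-midpoint would be at distance less than $d(z,z')/2$ from both $z$ and $z'$. Put $\gamma(t)=(1-t)x+ty$. By (W2), it follows that $\frac12\gamma(t)+\frac12\gamma(t')=\gamma(\frac{t+t'}2)$. Hence the continuous function $h(t)=d(\gamma(t),a)$ is convex, by (W1).

Let $h_*=h(t_*)$ be its minimum and $\delta=r-h_*$. Since $h(0),h(1)\le r$, convexity on $[0,t_*]$ and on $[t_*,1]$ gives $h(\lambda)\le r-\min\{\lambda,1-\lambda\}\delta$. It remains to show that $\delta\ge K\eta(K,\eps)$ whenever $0<\eps\le\ell/K$.

Suppose that $h_*>0$. Then $\nu=h_*/(K-\delta)$ belongs to $(0,1]$ and $\nu K=h_*+\nu\delta$. For $t_0=(1-\nu)t_*$ and $t_1=t_0+\nu$, we have
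\[
h(t_0),\,h(t_1)\le(1-\nu)h_*+\nu r=\nu K,\qquad d(\gamma(t_0),\gamma(t_1))=\nu\ell\ge\eps\nu K.
\]
Therefore
\[
h_*\le h\left(\frac{t_0+t_1}2\right)\le(1-\eta(\nu K,\eps))\nu K\le h_*+\nu\delta-\nu K\eta(K,\eps),
\]
as required.

If $h_*=0$, then $\delta=r\ge\ell/2\ge K\eps/2$. Uniform convexity, applied to $\gamma(0)$ and $\gamma(\eps/2)$ with centre $\gamma(1/2)$ and radius $\ell/2\le K$, gives $\eta(K,\eps)\le\eta(\ell/2,\eps)\le\eps/2$. This finishes the proof.
\end{proof}

We call $G:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it vanishes exactly at $0$ and $t\mapsto G(\sqrt t)$ is convex. A gauge is a convex increasing bijection, and $G(\lambda t)\le\lambda^2G(t)$ for $\lambda\in[0,1]$. The functions $t^q$ with $q\ge2$ are gauges. For $c>0$, we say that $(X,\eta)$ is \emph{of type $(G,c)$} if $\eta(r,\eps)\ge G(c\eps)$ for all $r$ and $\eps$. Thus CAT(0) spaces are of type $(t^2,1/\sqrt8)$. We write $q'=q/(q-1)$.

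\subsection{Alternating Halpern-Mann iteration}

Consider \eqref{HM} in a $UCW$-hyperbolic space. Let $p$ be a common fixed point of $T$ and $U$, and take $K\in\N^*$ with $K\ge\max\{d(x_0,p),d(u,p)\}$. By (W1) and induction, $d(x_n,p),d(y_n,p)\le K$ for all $n$. Hence the numbers
\[
s_n=\frac{d(x_{n+1},x_n)}K,\qquad r_n=\frac{d(y_n,Uy_n)}K,\qquad D_n=1-\frac{d(x_n,p)}K
\]
satisfy $s_n,r_n\in[0,2]$ and $D_n\in[0,1]$. We also put $\mu_n=\min\{\beta_n,1-\beta_n\}$ and
\[
R_n=\max\{d(x_n,y_n),\,d(x_n,Tx_n),\,d(x_n,Ux_n),\,d(y_n,Ty_n),\,d(y_n,Uy_n)\}.
\]
A rate of convergence for $R_n\to0$ is a rate of $T$- and $U$-asymptotic regularity for both sequences. Apart from \eqref{energy}, the following estimates are minor variants of those in \cite{DP,LP}.

\begin{lemma}
For all $n\in\N$,
\begin{align}
d(y_{n+1},y_n)&\le K(1-\alpha_n)s_n+2K|\alpha_{n+1}-\alpha_n|,\label{dy}\\
s_{n+1}&\le(1-\alpha_n)s_n+2|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|r_n,\label{ds}\\
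\mu_ng(r_n)&\le D_{n+1}-(1-\alpha_n)D_n\le s_n+\alpha_n,\label{energy}\\
R_n&\le K(2s_n+2\alpha_n+3r_n).\label{res}
\end{align}
\end{lemma}
\begin{proof}
Passing through the point $(1-\alpha_n)Tx_{n+1}+\alpha_nu$ and using (W2), (W4) and $d(Tx_{n+1},u)\le2K$, we obtain \eqref{dy}. Passing through $(1-\beta_{n+1})Uy_n+\beta_{n+1}y_n$ gives in the same way
\[
d(x_{n+2},x_{n+1})\le d(y_{n+1},y_n)+|\beta_{n+1}-\beta_n|\,d(y_n,Uy_n),
\]
and \eqref{ds} follows.

Lemma~\ref{drop} with $r=d(y_n,p)$, followed by (W1), yields
\[
d(x_{n+1},p)\le d(y_n,p)-\mu_nKg(r_n)\le(1-\alpha_n)d(x_n,p)+\alpha_nK-\mu_nKg(r_n).
\]
This is the first inequality in \eqref{energy}. The second holds because $D_{n+1}-D_n\le s_n$ and $D_n\le1$.

Finally, $d(x_n,y_n)\le K(s_n+r_n)$ and $d(y_n,Tx_n)\le2K\alpha_n$. Both $d(x_n,Tx_n)$ and $d(y_n,Ty_n)$ are at most $d(x_n,y_n)+d(y_n,Tx_n)$, while $d(x_n,Ux_n)\le2d(x_n,y_n)+Kr_n$. This proves \eqref{res}.
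\end{proof}

\subsection{A quantitative lemma}

The next statement takes the place of the quantitative form of Xu's lemma used in \cite{LP}. It treats two recursive inequalities together.

\begin{lemma}\label{coupled}
Let $s_i,r_i\in[0,2]$, $\alpha_i,D_i\in[0,1]$, $b_i,c_i\ge0$ and $\Lambda>0$ satisfy, for all $i\in\N$,
\[
s_{i+1}\le(1-\alpha_i)s_i+c_i+b_ir_i,\qquad g(r_i)\le\Lambda\big(D_{i+1}-(1-\alpha_i)D_i\big).
\]
Suppose that $m>0$, $N<n$, and $\sum_{i=j}^{n-1}(g^*(mb_i)-\alpha_i)\le1$ for $N\le j<n$. Then
\[
s_n\le2\exp\left(-\sum_{i=N}^{n-1}\alpha_i\right)+\sum_{i=N}^{n-1}c_i+\frac{\Lambda+2}m.
\]
\end{lemma}
\begin{proof}
Put $w_i=\prod_{j=i+1}^{n-1}(1-\alpha_j)$ for $N-1\le i\le n-1$. Then $w_{n-1}=1$ and $w_{i-1}=(1-\alpha_i)w_i\le w_i$. Multiply the two recursive inequalities by $w_i$ and sum over $N\le i<n$. Both sums telescope, giving
\begin{equation}\label{tele}
s_n\le2w_{N-1}+\sum_ic_i+\sum_iw_ib_ir_i,\qquad\sum_iw_ig(r_i)\le\Lambda.
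\end{equation}
Let $S_j=\sum_{i=j}^{n-1}(g^*(mb_i)-\alpha_i)\le1$. Summation by parts shows that
\[
\sum_iw_i(g^*(mb_i)-\alpha_i)=w_NS_N+\sum_{j=N+1}^{n-1}(w_j-w_{j-1})S_j\le1.
\]
As $\sum_iw_i\alpha_i=1-w_{N-1}\le1$, we get $\sum_iw_ig^*(mb_i)\le2$. By \eqref{young},
\[
m\sum_iw_ib_ir_i\le\sum_iw_ig(r_i)+\sum_iw_ig^*(mb_i)\le\Lambda+2.
\]
Insert this in \eqref{tele} and use $w_{N-1}\le\exp(-\sum_i\alpha_i)$.
\end{proof}

\section{Main results}

We keep the setting and notation of Section~2.2. The hypotheses of \cite{DP,LP} are:\\[2mm]
\begin{tabular}{ll}
$(Q1)$&$\alpha_n\to0$ with rate of convergence $\sigma_1$;\\[1mm]
$(Q2)$&$\sum\alpha_n=\infty$ with rate of divergence $\sigma_2$;\\[1mm]
$(Q3)$&$\sum|\alpha_{n+1}-\alpha_n|<\infty$ with Cauchy modulus $\sigma_3$;\\[1mm]
$(Q4)$&$\sum|\beta_{n+1}-\beta_n|<\infty$ with Cauchy modulus $\sigma_4$;\\[1mm]
$(Q5)$&$\Lambda\ge2$ is an integer and $\frac1\Lambda\le\beta_n\le1-\frac1\Lambda$ for all $n$.
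\end{tabular}\\[2mm]
We replace $(Q4)$ with the requirement that $\sigma:\N^*\to\N$ satisfy
\begin{equation}\tag{$Q4^*$}
\sum_{i=n}^lg^*\big(m|\beta_{i+1}-\beta_i|\big)\le1+\sum_{i=n}^l\alpha_i\qquad(m\in\N^*,\ l\ge n\ge\sigma(m)).
\end{equation}

\begin{lemma}\label{cases}
Condition $(Q4^*)$ holds in each of the following cases.
\begin{enumerate}
\item $(Q4)$ holds. One can take $\sigma(m)=\sigma_4(2m-1)+1$.
\item $(Q1)$ holds and $|\beta_{n+1}-\beta_n|\le B\alpha_n$ for all $n$, where $B\in\N^*$. One can take $\sigma(m)=\sigma_1\big(\big\lceil2mB/\eta(K,\frac1{mB})\big\rceil\big)$.
\item $X$ is of type $(t^q,c)$ and $\sum|\beta_{n+1}-\beta_n|^{q'}<\infty$ with Cauchy modulus $\chi$. One can take $\sigma(m)=\chi(\lceil(m/c)^{q'}\rceil)+1$.
\item $X$ is of type $(G,c)$, all $\alpha_n$ are positive, and $|\beta_{n+1}-\beta_n|\,G^{-1}(\alpha_n)/\alpha_n\to0$ with rate $\chi$. One can take $\sigma(m)=\chi(\lceil m/c\rceil)$.
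\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we use $g^*(t)\le2t$. In (iii), Young's inequality $t\eps\le(t/c)^{q'}+(c\eps)^q$ gives $g^*(t)\le(t/c)^{q'}$. In both cases, the left side of $(Q4^*)$ is at most $1$.

In the other two cases, let $i\ge\sigma(m)$ and $t=m|\beta_{i+1}-\beta_i|$. We show that $g^*(t)\le\alpha_i$. In (ii), $t\le mB\alpha_i\le\frac12g(\frac1{mB})$. Hence $t\eps\le\alpha_i$ for $\eps\le\frac1{mB}$, and $t\eps\le2t\le g(\eps)$ for larger $\eps\le2$. In (iv), put $\theta=G^{-1}(\alpha_i)$, so that $t\le c\alpha_i/\theta$. If $c\eps\le\theta$, then $t\eps\le\alpha_i$. Otherwise, convexity gives $g(\eps)\ge G(c\eps)\ge c\eps\alpha_i/\theta\ge t\eps$.
\end{proof}

For example, let $\alpha_n=\frac2{n+2}$. Then (ii) covers $\beta_n=\frac12+\frac14\sin(\ln(n+1))$ in every $UCW$-hyperbolic space, and (iii) covers $\beta_n=\frac12+\frac14\sin(n^{1/3})$ in CAT(0) spaces. Neither sequence satisfies $(Q4)$ or $|\beta_{n+1}-\beta_n|=o(\alpha_n)$.

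\subsection{Asymptotic regularity in $UCW$-hyperbolic spaces}

\begin{theorem}\label{main}
Assume $(Q1)$, $(Q2)$, $(Q3)$, $(Q4^*)$ and $(Q5)$. Define
\begin{align*}
N(k)&=\max\{\sigma_3(6K(k+1)-1)+1,\ \sigma(3K(\Lambda+2)(k+1))\},\\
P(k)&=\left\lfloor\frac\Lambda{K\,\eta\big(K,\frac1{K(k+1)}\big)}\right\rfloor+1.
\end{align*}
The following hold:
\begin{enumerate}
\item $(x_n)$ is asymptotically regular with rate
\[\Gamma_1(k)=\sigma_2\big(N(k)+\lceil\ln(6K(k+1))\rceil\big)+1.\]
\item $(y_n)$ is asymptotically regular with rate
\[\Gamma_2(k)=\max\{\Gamma_1(2k+1),\ \sigma_3(4K(k+1)-1)+1\}.\]
\item $(y_n)$ is $U$-asymptotically regular with rate
\[\Gamma_3(k)=\max\{\Gamma_1(2P(k)-1),\ \sigma_1(2KP(k)-1)\}.\]
\item $R_n\to0$ with rate
\[\Gamma_4(k)=\max\{\Gamma_3(6k+5),\ \Gamma_1(8k+7),\ \sigma_1(8K(k+1)-1)\}.\]
In particular, $\Gamma_4$ is a rate of $T$- and $U$-asymptotic regularity of $(x_n)$ and $(y_n)$.
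\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let $n\ge\Gamma_1(k)$ and $N=N(k)$. By $(Q2)$ and $\alpha_i\le1$, we have $n>N$ and $\sum_{i=N}^{n-1}\alpha_i\ge\ln(6K(k+1))$. In view of \eqref{ds}, \eqref{energy}, $(Q4^*)$ and $(Q5)$, Lemma~\ref{coupled} applies with
\[
b_i=|\beta_{i+1}-\beta_i|,\qquad c_i=2|\alpha_{i+1}-\alpha_i|,\qquad m=3K(\Lambda+2)(k+1).
\]
Each of the three terms in its conclusion is at most $\frac1{3K(k+1)}$, the second one by $(Q3)$. Thus $Ks_n\le\frac1{k+1}$.
\item For $n\ge\Gamma_2(k)$, both terms on the right of \eqref{dy} are at most $\frac1{2(k+1)}$.
\item For $n\ge\Gamma_3(k)$, both $s_n$ and $\alpha_n$ are at most $\frac1{2KP(k)}$. By \eqref{energy} and $(Q5)$,
\[
g(r_n)\le\frac\Lambda{KP(k)}<\eta\left(K,\frac1{K(k+1)}\right)\le g\left(\frac1{K(k+1)}\right).
\]
Since $g$ is nondecreasing, $Kr_n<\frac1{k+1}$.
\item For $n\ge\Gamma_4(k)$, \eqref{res} gives $R_n\le\left(\frac28+\frac28+\frac36\right)\frac1{k+1}=\frac1{k+1}$.\qedhere
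\end{enumerate}
\end{proof}

\begin{remark}
The rates depend on $X,C,T,U,x_0,u$ only through $K$ and $\eta$. Parts (iii) and (iv) need only $(Q1)$, $(Q5)$ and some rate of asymptotic regularity of $(x_n)$ in place of $\Gamma_1$. In this form, (iii) improves \cite[Proposition~3.5(i)]{LP}, where the role of $P(k)$ is played by $(k+1)\big\lceil\Lambda^2/\eta(K,\frac1{K(k+1)})\big\rceil$. There, the factor $K(k+1)$ is saved only for moduli of a special form \cite[Remark~3.7]{LP}.
\end{remark}

\subsubsection{Polynomial rates}

From now on, $\alpha_n=\frac2{n+2}$, so $(Q1)$--$(Q3)$ hold. This is the choice for which \cite{LP}, following Sabach and Shtern \cite{SS}, obtains fast rates when $(\beta_n)$ is constant. The next result does not assume $(Q5)$.

\begin{proposition}\label{poly}
Let $X$ be of type $(t^q,c)$. Suppose that $B,\Lambda>0$, $b,\gamma\ge0$, and, for all $n$,
\[
|\beta_{n+1}-\beta_n|\le\frac B{(n+1)^b},\qquad\mu_n\ge\frac1{\Lambda(n+1)^\gamma}.
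\]
Put $\kappa=b-\frac1{q'}-\frac\gamma q$ and assume that $\gamma<\kappa\le1$. Then, for $n\ge1$,
\[
s_n\le\frac4{n+1}+\frac{2B\Lambda^{1/q}}{c\,n^\kappa},\qquad r_n\le\frac1c\big(\Lambda(n+1)^\gamma(s_n+\alpha_n)\big)^{1/q}.
\]
Consequently, $d(x_n,x_{n+1})=O(n^{-\kappa})$ and $R_n=O(n^{-(\kappa-\gamma)/q})$.
\end{proposition}
\begin{proof}
By \eqref{energy},
\[
(i+2)\mu_ig(r_i)\le(i+2)D_{i+1}-iD_i\le(i+1)D_{i+1}-iD_i+1.
\]
Writing $\tilde r_i=(i+1)^{-\gamma/q}r_i$ and summing, we get $\sum_{i<n}(i+2)(c\tilde r_i)^q\le2\Lambda n$.

Next, multiply \eqref{ds} at the index $i$ by $(i+1)(i+2)$ and sum over $i<n$. Since $1-b+\gamma/q=1/q-\kappa$, we obtain
\[
n(n+1)s_n\le4n+B\sum_{i<n}(i+2)(i+1)^{1/q-\kappa}\,\tilde r_i.
\]
Moreover,
\[
\sum_{i<n}(i+2)(i+1)^{q'(1/q-\kappa)}\le2\sum_{i<n}(i+1)^{q'(1-\kappa)}\le2n^{1+q'(1-\kappa)}.
\]
H\"older's inequality with the weights $i+2$ now gives
\[
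n(n+1)s_n\le4n+2B\Lambda^{1/q}c^{-1}n^{2-\kappa}.
\]
This proves the bound on $s_n$. The remaining assertions follow from \eqref{energy} and \eqref{res}.
\end{proof}

In CAT(0) spaces and under $(Q5)$, every $b>1/2$ therefore gives polynomial rates. For $b=3/2$ we get linear rates of asymptotic regularity and quadratic rates of $T$- and $U$-asymptotic regularity, the orders obtained in \cite{LP} for constant $(\beta_n)$. Taking $b=1+\gamma$ with $0<\gamma<1$, the proposition also covers $\beta_n=(n+2)^{-\gamma}$ and $\beta_n=1-(n+2)^{-\gamma}$, with $R_n=O(n^{-(1-\gamma)/q^2})$.

\subsection{Optimality of the condition on $(\beta_n)$}

Fix a nonincreasing sequence $(b_n)$ of positive reals. We say that $(\beta_n)$ is \emph{admissible} if $|\beta_{n+1}-\beta_n|\le b_n$ for all $n$. We shall use the numbers $\pi_n=(n+1)(n+2)$, which satisfy
\[
(1-\alpha_{n+1})\pi_{n+1}=\pi_n,\qquad\sum_{i<n}\pi_i=\frac{n\pi_n}3.
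\]

Let $G$ be a gauge. Denote by $|\cdot|$ the Hilbert norm of $\R\times\ell_2\times\ell_2\times\ell_2$ and of each factor. For $\xi=(a,v,z,w)$ in this product, define
\[
\Phi(\xi)=\sum_{j=0}^\infty\max\{v_j^2,(v_j-w_j)^2\}+(|z|+|a|)^2+a^2+G(|w|).
\]
The function $\Phi$ is even and convex, and $|\xi|^2/5\le\Phi(\xi)\le3|\xi|^2+G(|\xi|)$. Hence $\{\Phi\le1\}$ is the closed unit ball of a norm $\|\cdot\|$ with $c_1\|\xi\|\le|\xi|\le3\|\xi\|$ for some $c_1>0$. We denote the resulting Banach space by $X_G$. Note that $|v_j|,|z_j|\le\|\xi\|$ for all $j$.

\begin{lemma}\label{XG}
$X_G$ is of type $(G,c)$ for some $c>0$.
\end{lemma}
\begin{proof}
For $t\in[0,1]^\N$ and $\zeta\in\ell_2$ with $|\zeta|\le1$, put
\[
Q_{t,\zeta}(\xi)=\sum_j(v_j-t_jw_j)^2+|z+a\zeta|^2+a^2,\qquad\Phi_{t,\zeta}(\xi)=Q_{t,\zeta}(\xi)+G(|w|).
\]
Then $\Phi=\sup_{t,\zeta}\Phi_{t,\zeta}$. Each of these functions satisfies the Clarkson-type inequality
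\begin{equation}\label{clarkson}
\Phi_{t,\zeta}\left(\frac{\xi+\xi'}2\right)+\Phi_{t,\zeta}\left(\frac{\xi-\xi'}2\right)\le\frac{\Phi_{t,\zeta}(\xi)+\Phi_{t,\zeta}(\xi')}2.
\end{equation}
For the quadratic part this is the parallelogram law. For $G(|w|)$ it follows from the parallelogram law and the fact that $s\mapsto G(\sqrt s)$ is convex and superadditive.

We have $|\xi|^2\le3Q_{t,\zeta}(\xi)+3|w|^2$, so either $Q_{t,\zeta}(\xi)\ge(|\xi|/3)^2$ or $|w|\ge|\xi|/3$. Since $G(s)\le G(1)s^2$ on $[0,1]$, it follows that
\[
\Phi_{t,\zeta}(\xi)\ge c_2G(|\xi|/3)\quad\text{for }|\xi|\le3,\qquad\text{where }c_2=\min\{1,1/G(1)\}.
\]

Now let $\|\xi\|,\|\xi'\|\le1$ and $\|\xi-\xi'\|\ge\eps$, and put $\bar\xi=(\xi+\xi')/2$. Taking the supremum in \eqref{clarkson}, we get $\Phi(\bar\xi)\le1-\delta$, where $\delta=c_2G(c_1\eps/6)$. In particular, $\delta\le1$. Let $M\ge1$ bound $\Phi$ on the ball of radius $2$ in $X_G$, and let $s=\delta/M$. By convexity,
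\[
\Phi((1+s)\bar\xi)\le(1-s)\Phi(\bar\xi)+s\Phi(2\bar\xi)\le1.
\]
Hence $\|\bar\xi\|\le1/(1+s)\le1-s/2\le1-G(c\eps)$, with $c=c_1c_2/(12M)$.
\end{proof}

In the next construction, $T$ exchanges $v_j$ and $z_j$, while the anchor makes both grow. A slight change in $\beta_n$ switches on a loss at every second step. Because of the exchange, the loss always falls on the same one of the two numbers, so they separate.

\begin{proposition}\label{counter}
Put $\omega_n=\min\{1,nb_nG^{-1}(1/n)\}$ and let $I\subseteq\N^*$ be infinite. There exist an admissible $(\beta_n)$ in $[\frac14,\frac34]$, nonexpansive mappings $T,U:X_G\to X_G$ fixing $0$, and a point $x_0=u$ such that, along an infinite set of $N\in I$,
\[
\min\{\|x_{N+1}-x_N\|,\ \|x_N-Tx_N\|,\ \|y_N-Ty_N\|\}\ge\frac{\omega_N}{25600}-O\left(\frac1N\right).
\]
\end{proposition}
\begin{proof}
\emph{The parameters.} Let $\delta_n=\min\{b_n,\frac14\}$. Put $\lambda_n=\frac12+\delta_n$ for even $n$ and $\lambda_n=\frac12$ for odd $n$. Then $\beta_n=1-\lambda_n$ is admissible, since $(b_n)$ is nonincreasing.

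We have $G^{-1}(1/n)\to0$ and, since $G(s)\le G(1)s^2$ on $[0,1]$, also $nG^{-1}(1/n)\to\infty$. So we can choose $N_j\in I$ with $N_0\ge8$ and $N_{j+1}\ge2N_j$ such that $\theta_j=G^{-1}(1/N_j)$ satisfies $4/N_j\le\theta_j\le\frac12$. Set
\[
\rho=\frac1{200},\qquad e_j=\frac1{N_j}=G(\theta_j),\qquad h_j=\frac1{2N_j},\qquad d_j=\frac{\rho\,\omega_{N_j}}{N_j}.
\]
Then $d_j\le h_j/2$ and $d_j\le\rho\theta_j\delta_{N_j}$.

\medskip
\emph{The mappings.} Write $[s]_r=\min\{\max\{s,0\},r\}$, a nondecreasing $1$-Lipschitz function of $s$. Define
\[
H(a)=\big([a-h_j]_{h_j}\big)_j,\qquad F(w)=\big([w_j-\rho\theta_j/2]_{d_j}\big)_j,
\]
which belong to $\ell_2$, and
\begin{align*}
T(a,v,z,w)&=\big(0,\ z+H(a),\ v-F(w),\ 0\big),\\
U(a,v,z,w)&=\big(a,\ ((1-e_j)v_j)_j,\ ((1-e_j)z_j)_j,\ (\theta_j[v_j]_\rho)_j\big).
\end{align*}
Both mappings fix $0$.

The intervals $(h_j,2h_j)$ are disjoint, so $H$ is $1$-Lipschitz into $\ell_1$, and hence into $\ell_2$. Given $\xi,\xi'$, we can therefore write $T\xi-T\xi'=L(\xi-\xi')$, where
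\[
L(a,v,z,w)=\big(0,\ z+a\zeta,\ (v_j-t_jw_j)_j,\ 0\big)
\]
for some $t\in[0,1]^\N$ and $|\zeta|\le1$. The linear mapping $L$ satisfies $\Phi\circ L\le Q_{t,\zeta}\le\Phi$, so its norm is at most $1$. Thus $T$ is nonexpansive.

Similarly, $U\xi-U\xi'=L'(\xi-\xi')$, where
\[
L'(a,v,z,w)=\big(a,\ ((1-e_j)v_j)_j,\ ((1-e_j)z_j)_j,\ (t_j\theta_jv_j)_j\big)
\]
for some $t\in[0,1]^\N$. Suppose that $\Phi(a,v,z,w)\le1$. Then $\sum v_j^2\le1$, and the convexity of $s\mapsto G(\sqrt s)$ gives
\[
G\Big(\big(\textstyle\sum_jt_j^2\theta_j^2v_j^2\big)^{1/2}\Big)\le\sum_jv_j^2G(\theta_j)=\sum_je_jv_j^2.
\]
As $e_j+\theta_j\le1$, we also have $\max\{(1-e_j)^2,(1-e_j-t_j\theta_j)^2\}\le1-e_j$. Therefore
\[
\Phi(L'(a,v,z,w))\le|v|^2+(|z|+|a|)^2+a^2\le1,
\]
and $U$ is nonexpansive.

\medskip
\emph{The iteration.} Take $x_0=u=(1,0,0,0)$. Then $y_0=u$, and every $y_n$ has first component $\alpha_n$ and last component $0$. Fix $j$ and omit it from $N_j,\theta_j,e_j,h_j,d_j$. For the rest of the proof, $v_n$ and $z_n$ denote the $j$th entries of the second and third components of $y_n$.

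Put $\tau_n=1-\lambda_ne$. The first component of $x_{n+1}$ is $\alpha_n$, and the $j$th entries of its other components are $\tau_nv_n$, $\tau_nz_n$ and $\lambda_n\theta[v_n]_\rho$. For $n\le N$ we have $\alpha_n\ge2h$, so
\begin{equation}\label{block}
v_{n+1}=(1-\alpha_{n+1})(\tau_nz_n+h),\qquad z_{n+1}=(1-\alpha_{n+1})(\tau_nv_n-f_n),
\end{equation}
where $f_n=\big[\lambda_n\theta[v_n]_\rho-\rho\theta/2\big]_d\in[0,h/2]$. Moreover,
\begin{equation}\label{switch}
f_n=0\ \text{ if $n$ is odd},\qquad f_n=d\ \text{ if $n\le N$ is even and $v_n\ge\rho$}.
\end{equation}
The second assertion holds because $\rho\theta\delta_n\ge\rho\theta\delta_N\ge d$.

Let $A_n=\pi_n/(\tau_0\cdots\tau_{n-1})$ and $B_n=A_n/\tau_n=(1-\alpha_{n+1})A_{n+1}$. The sequence $(B_n)$ is increasing and $\pi_n\le B_n\le A_{n+1}$. Since $(1-1/N)^N\ge\frac14$, we have $A_n\le4\pi_n$ for $n\le N$. In terms of $V_n=A_nv_n$ and $Z_n=A_nz_n$, \eqref{block} becomes
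\begin{equation}\label{VZ}
V_0=Z_0=0,\qquad V_{n+1}=Z_n+B_nh,\qquad Z_{n+1}=V_n-B_nf_n.
\end{equation}
Thus $V_1=B_0h$ and, for $n<N$,
\[
V_{n+2}=V_n+B_{n+1}h-B_nf_n\ge V_n+\frac h4(B_n+B_{n+1}).
\]
By induction, $V_n\ge\frac h4\sum_{i<n}B_i\ge hn\pi_n/12$ for $n\le N$. Hence
\begin{equation}\label{big}
v_n\ge\frac{nh}{48}\ge\frac1{192}>\rho\qquad(N/2\le n\le N).
\end{equation}

Subtracting the recursions in \eqref{VZ} and iterating, we find
\[
(-1)^{N-1}(V_N-Z_N)=h\sum_{i<N}(-1)^iB_i+\sum_{i<N}(-1)^iB_if_i.
\]
The first sum has absolute value at most $B_{N-1}\le A_N$. By \eqref{switch}, all terms of the second sum are nonnegative. There are at least $N/8$ even integers $i$ in $[N/2,N)$. For each of them, $f_i=d$ by \eqref{switch} and \eqref{big}, and $B_i\ge\pi_i\ge\pi_N/4\ge A_N/16$. Dividing by $A_N$, we obtain
\begin{equation}\label{gap}
|v_N-z_N|\ge\frac{Nd}{128}-h=\frac{\omega_N}{25600}-\frac1{2N}.
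\end{equation}

By \eqref{block}, the $j$th entries of the second components of $Ty_N-y_N$, $Tx_N-x_N$ and $y_{N+1}-y_N$ are, respectively,
\[
z_N-v_N+h,\qquad\frac{v_N-z_N}{1-\alpha_N}-f_{N-1},\qquad z_N-v_N+O(1/N).
\]
The last error term is uniform in $j$, since $|z_N|\le\|y_N\|\le\|u\|$. Finally, \eqref{dy} gives $\|x_{N+1}-x_N\|\ge\|y_{N+1}-y_N\|-O(1/N)$. The conclusion follows from \eqref{gap}.
\end{proof}

\begin{theorem}\label{sharp}
Let $\alpha_n=\frac2{n+2}$, let $G$ be a gauge, and let $(b_n)$ be positive and nonincreasing. The following are equivalent:
\begin{enumerate}
\item $\lim\limits_{n\to\infty}nb_nG^{-1}(1/n)=0$.
\item For all $c,K,\Lambda$, there is a single rate of convergence for $R_n\to0$ that is valid for every iteration \eqref{HM} in a space of type $(G,c)$ for which $d(x_0,p),d(u,p)\le K$ and $(\beta_n)$ is admissible and satisfies $(Q5)$.
\item In $X_G$, the sequence $(x_n)$ is $T$-asymptotically regular for all nonexpansive $T,U$ with a common fixed point, all $x_0,u$, and all admissible $(\beta_n)$ in $[\frac14,\frac34]$.
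\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). The function $G^{-1}(t)/t$ is nonincreasing and $\alpha_n\ge1/n$ for $n\ge2$, so $b_nG^{-1}(\alpha_n)/\alpha_n\to0$. Lemma~\ref{cases}(iv) and Theorem~\ref{main}, applied with the modulus $G(c\eps)$, give (ii).

By Lemma~\ref{XG}, (ii) implies (iii). If (i) fails, then $(\omega_n)$ is bounded away from $0$ on an infinite set $I$, and Proposition~\ref{counter} shows that (iii) fails.
\end{proof}

\begin{remark}
For $G(t)=t^q$, condition (i) reads $b_n=o(n^{-1/q'})$. Taking $b_n=(n+1)^{-1/q'}$ shows that the exponent $q'$ in Lemma~\ref{cases}(iii) cannot be increased. Taking $b_n=(n+1)^{-b}$ in Proposition~\ref{counter} shows that the order $n^{-\kappa}$ of $d(x_n,x_{n+1})$ in Proposition~\ref{poly} is optimal when $\gamma=0$ and $0<\kappa<1$. We do not claim that the exponent obtained there for $R_n$ is optimal.
\end{remark}

\begin{corollary}
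The sequences $(x_n)$ and $(y_n)$ are $T$- and $U$-asymptotically regular in every $UCW$-hyperbolic space, for all data as in Section~2.2 and all admissible $(\beta_n)$ satisfying $(Q5)$ for some $\Lambda$, if and only if $b_n=O(1/n)$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{cases}(ii) and Theorem~\ref{main}. If $(nb_n)$ is unbounded, choose $n_1<n_2<\dots$ with $n_jb_{n_j}\ge j$, and put
\[
G(t)=\sum_{j=1}^\infty\frac{\max\{t^2-j^{-2},0\}}{2^jn_j}.
\]
This is a gauge, and $G(1/i)\le\sum_{j>i}2^{-j}/n_j\le1/n_i$. Hence $n_ib_{n_i}G^{-1}(1/n_i)\ge1$ for all $i$, and Theorem~\ref{sharp} provides a counterexample in $X_G$.
\end{proof}

\subsubsection{Uniform rates in CAT(0) spaces}

The spaces $X_G$ are not CAT(0), so this case needs a separate example. Here the mappings depend on the index at which the iteration is inspected, so the conclusion concerns uniform rates only.

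\begin{proposition}
Statement (ii) of Theorem~\ref{sharp}, with CAT(0) spaces in place of spaces of type $(G,c)$, holds if and only if $b_n=o(n^{-1/2})$. The condition is already necessary for linear isometries of the Euclidean plane.
\end{proposition}
\begin{proof}
Sufficiency is the case $G(t)=t^2$ of Theorem~\ref{sharp}. Conversely, suppose that $\limsup\sqrt n\,b_n>0$. Put
\[
\delta_n=\min\left\{b_n,\frac1{2\sqrt{n+1}}\right\},\qquad\beta_n=\frac{1-(-1)^n\delta_n}2.
\]
Then $(\beta_n)$ is admissible and lies in $[\frac14,\frac34]$, and $\limsup\sqrt n\,\delta_n>0$.

Given $N\ge1$, let $\varphi=\arctan(N^{-1/2})$. In the plane $\mathbb C$, take
\[
x_0=u=1,\qquad Uz=e^{2i\varphi}z,\qquad Tz=e^{i\varphi}\bar z,
\]
so that $p=0$ and $K=1$. Then $x_{n+1}=e^{i\varphi}(\cos\varphi+i(-1)^n\delta_n\sin\varphi)y_n$. Let $z_n=y_n$ for even $n$ and $z_n=\overline{y_n}$ for odd $n$. With $\zeta_n=\cos\varphi+i\delta_n\sin\varphi$, we get $z_0=1$ and $z_{n+1}=\alpha_{n+1}+(1-\alpha_{n+1})\zeta_nz_n$. Consequently,
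\[
\pi_Nz_N=\sum_{j=0}^N2(j+1)\prod_{n=j}^{N-1}\zeta_n.
\]

The argument of $\zeta_n$ is $\arctan(\delta_n/\sqrt N)$, which lies between $\delta_n/(2\sqrt N)$ and $\delta_n/\sqrt N$. Since $\sum_{n<N}\delta_n\le\sqrt N$, the $j$th product has argument between $(N-j)\delta_N/(2\sqrt N)$ and $1$. Its modulus is at least $\cos^N\varphi=(1+1/N)^{-N/2}\ge\frac12$. As $\sin t\ge t/2$ on $[0,1]$, its imaginary part is at least $(N-j)\delta_N/(8\sqrt N)$.

Using $\sum_{j=0}^N2(j+1)(N-j)=N\pi_N/3$, we obtain $|\operatorname{Im}y_N|\ge\sqrt N\,\delta_N/24$. Therefore
\[
|y_N-Ty_N|\ge2|\operatorname{Im}y_N|-\varphi|y_N|\ge\frac{\sqrt N\,\delta_N}{12}-\frac1{\sqrt N}.
\]
The right side has a positive upper limit, so no rate is valid for all these pairs $T,U$.
\end{proof}

\end{document}
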